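# The Exact Delivery Rate of the Singh–Mahesh–Rajan Placement for Cyclic Multi-Access Coded Caching with Private Caches

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the caching network in which each of $K$ users reads $L$ consecutive access caches on a ring, as well as a private cache, and the library has at least $K$ files. Singh, Mahesh and Rajan proposed an uncoded placement for it, with integer replication factors $\gamma_a$ and $\gamma_p$ for the two kinds of caches. For $\gamma_a\ge1$ and $\gamma_aL+\gamma_p<K$, we prove that the least worst-case rate of any delivery scheme for this placement is

$$\frac{(K-\gamma_aL+1)(K-\gamma_aL-\gamma_p)}{K(\gamma_p+2)}.$$

An explicit linear code attains this rate without further subpacketization. For some parameters it improves the known rate by a factor exceeding $K/8$. The result extends to placements made of several arcs of unequal lengths, and to rings with the same number of users at every position. We then keep the access placement of Singh, Mahesh and Rajan and allow any uncoded private placement. For $\gamma_p\ge1$, the rate cannot fall below $1-4/\sqrt{\gamma_p}$ times the value above. For small private caches, under a divisibility condition, we construct a strictly better private placement and prove that it is the best uncoded one.

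## I. Introduction

In coded caching, a server fills caches before it knows the demands and later serves many users with each broadcast. Maddah-Ali and Niesen [1] introduced the problem for users with dedicated caches. Their scheme, the MAN scheme, is optimal under uncoded placement when there are at least as many files as users [2], [3].

Hachem, Karamchandani and Diggavi [4] placed $K$ caches on a ring and let each of $K$ users read $L$ consecutive ones. Two uncoded placements for this network are relevant here. In the *separated* placement [5], [6], the copies of a subfile lie in any caches that are pairwise at least $L$ apart. In the *consecutive* placement [7], the copies together reach a single arc of users, and $K$ subfiles per file suffice.

Networks with both shared and private caches were considered in [8], [9]. Singh, Mahesh and Rajan [10] added private caches to the ring, obtaining the Cyclic Wrap-Around Multi-Access plus Private (CW-MAP) setting. Their placement, which we call the SMR placement, uses the consecutive placement in the access caches. It spreads each subfile evenly over the private caches of the users who cannot reach it. They gave an XOR delivery scheme, computed its rate for $\gamma_p<\gamma_aL$, and proved it optimal when each user sees at least a fraction $1-1/K$ of the library. They left open its rate for $\gamma_p\ge\gamma_aL$, and asked for better schemes at low memory and for tighter bounds. We determine how far their delivery can be improved, and we bound the further gain available from changing the private placement.

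The closest earlier work is by Wan, Wei, Cheng and Caire [11]. For the ring without private caches, they proved that the separated placement with $t$ copies has optimal rate $(K-tL)(K-tL+t)/(K(t+1))$. Their code aligns interference by using minors of a random matrix as coefficients. With $t=1$ and access degree $\gamma_aL$, their theorem also settles the SMR placement for $\gamma_p=0$.

Private caches add a difficulty. Distinct packets can now be available to exactly the same users, and coefficients that depend only on who lacks a packet cannot separate them. We keep the alignment idea of [11], but apply it to MAN multicast messages, with coefficients that also depend on where the access copies lie. Decodability follows from an interpolation lemma for tilings of a path.

### A. Our Contributions

Throughout, there are at least as many files as users.

- We find the optimal delivery rate of every *arc placement* (Theorems 1 and 2). This class contains the SMR, separated and MAN placements. It allows arcs of unequal lengths and $U\ge1$ users at every position.
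- The optimal code is explicit and works over every field with at least $K$ elements. For $L=2$, $4\mid K$, $K\ge8$, and caches that each hold a quarter of the library, it has rate below $1/2$. The scheme of [10] needs at least $K/16$ with the same cache contents (Corollary 1).
- For $U=1$, the consecutive access placement and integer $\gamma_p\ge1$, no uncoded private placement achieves less than $\max\{1/2,\,1-4/\sqrt{\gamma_p}\}$ times our rate (Theorem 3).
- For $U=1$, the same access placement and small private caches, we find the best uncoded private placement under a divisibility condition. When $\gamma_a=1$, the resulting scheme is optimal among all uncoded placements of both kinds of caches (Theorem 4).

We make no optimality claim for coded placement.

*Organization of the paper:* Section II gives the model and the placements. Section III states the results and proves the lower bound for arc placements. Section IV constructs the code, and Section V treats other private placements. Section VI gives numerical values, and Section VII concludes.

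*Notation:* We write $[m]=\{1,\dots,m\}$ and $x^+=\max(x,0)$. We set $\binom mk=0$ for $k<0$ or $k>m$. Ring positions are read modulo $K$. An *arc* of length $\lambda<K$ is a set $\{x,\dots,x+\lambda-1\}$, and $x$ is its first position.

## II. System Model and Preliminaries

### A. System Model

A server holds independent, uniformly distributed files $W_1,\dots,W_N$ of $B$ bits each. There are $K$ access caches of size $M_aB$ bits. Each position $x\in[K]$ has $U$ users, who read the access caches $x,\dots,x+L-1$. Each user also has a private cache of size $M_pB$ bits. We assume $N\ge KU$. The CW-MAP setting of [10] is the case $U=1$. Put

$$\gamma_a=\frac{KM_a}{N},\qquad \gamma_p=\frac{KUM_p}{N},\qquad q=K-\gamma_aL .$$

1. *Placement phase:* The caches are filled before the demands are known. A placement is *uncoded* if each cache stores a subset of the library bits. A user *lacks* a bit if none of the caches it reads stores that bit.
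2. *Delivery phase:* Each user $u$ requests a file $W_{d_u}$. The server broadcasts an arbitrary function of the library and the demands. Each user must recover its file from the broadcast and its caches.

The worst-case rate $R$ is the largest broadcast length over all demands, divided by $B$. Optimal rates are infima in which $B$ may be taken large.

### B. Arc Placements

Let $\gamma_a\ge0$ and $\gamma_p$ be integers with $q\ge1$ and $0\le\gamma_p\le qU$. Fix nonnegative integers $a_1,\dots,a_{\gamma_a}$ with $\sum_i ia_i=\gamma_a$, and put

$$b=\sum_i a_i,\qquad \kappa=\frac{b!}{\prod_i a_i!}.$$

A *layout* $S$ is a set of $b$ pairwise disjoint arcs, of which $a_i$ have length $iL$. Adjacent arcs are not merged. A layout leaves $q$ positions uncovered. Let $\mathcal U_S$ be the set of the $qU$ users at those positions.

**Definition 1 (arc placement).** Split each file into equal subfiles $W_{n,S}$, one for each layout. For each arc $\{x,\dots,x+iL-1\}$ of $S$, store $W_{n,S}$ in the access caches $x+L-1,\ x+2L-1,\dots,\ x+iL-1$. Split $W_{n,S}$ into equal mini-subfiles $W_{n,S,T}$, one for each $\gamma_p$-subset $T$ of $\mathcal U_S$. Store $W_{n,S,T}$ in the private caches of the users in $T$.

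The users who obtain $W_{n,S}$ from the access caches are exactly those outside $\mathcal U_S$. Every bit lies in $\gamma_a$ access caches and $\gamma_p$ private caches, so symmetry shows that the memory constraints hold with equality.

For $U=1$, the choice $b=1$ gives the SMR placement. The choice $b=\gamma_a$, $\gamma_p=0$ gives the separated placement, and $\gamma_a=0$ gives the MAN placement.

Fix $x$ consecutive positions, where $1\le x\le q$. A layout that leaves them uncovered is an arrangement in a row of the $b$ arcs and $q-x$ further uncovered positions. The number of such layouts is therefore

$$\kappa\binom{q-x+b}{b}. \tag{1}$$

Counting pairs of a layout and an uncovered position shows that there are $\frac Kq\kappa\binom{q+b-1}{b}$ layouts. Hence the subpacketization is

$$F=\frac Kq\,\kappa\binom{q+b-1}{b}\binom{qU}{\gamma_p}. \tag{2}$$

### C. The Acyclic Bound

For an uncoded placement and a set $J$ of users, let $\mu(J)$ be the fraction of library bits that every user in $J$ lacks. The following argument is from [2], [3].

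**Lemma 1.** For any uncoded placement and any distinct users $u_1,\dots,u_m$, every delivery scheme satisfies $R\ge\sum_{j=1}^m\mu(\{u_1,\dots,u_j\})$.

*Proof:* Fix distinct demands. Let $V_j$ be the set of bits of $W_{d_{u_j}}$ that $u_1,\dots,u_j$ all lack. Give a decoder the broadcast and all library bits outside $\bigcup_jV_j$. User $u_j$ lacks every bit of $V_j\cup\dots\cup V_m$. So once the decoder knows $V_1,\dots,V_{j-1}$, it can imitate $u_j$ and recover $V_j$. It follows that $RB\ge\sum_j|V_j|$. Now average over all vectors of distinct demands. ∎

## III. Main Results

### A. Lower Bound on the Delivery Rate

**Theorem 1.** Under an arc placement with $b$ arcs, every delivery scheme has worst-case rate at least

$$R_b=\frac qK\cdot\frac{\displaystyle\sum_{i=0}^{q-1}\binom{i+b}{b}\left[\binom{(i+1)U}{\gamma_p+1}-\binom{iU}{\gamma_p+1}\right]}{\displaystyle\binom{q+b-1}{b}\binom{qU}{\gamma_p}} . \tag{3}$$

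*Proof:* List the users at position 1, then those at position 2, and so on. Let $j=(x-1)U+w$, with $x\in[q]$ and $w\in[U]$. The first $j$ users all lack $W_{n,S,T}$ exactly when $S$ leaves positions $1,\dots,x$ uncovered and $T$ avoids these $j$ users. By (1),

$$F\,\mu(\{u_1,\dots,u_j\})=\kappa\binom{q-x+b}{b}\binom{qU-j}{\gamma_p}.$$

For $j>qU$ the left side is zero. With $i=q-x$, we have

$$\sum_{w=1}^U\binom{(i+1)U-w}{\gamma_p}=\binom{(i+1)U}{\gamma_p+1}-\binom{iU}{\gamma_p+1}.$$

Lemma 1 and (2) now give (3). ∎

### B. Achievable Rate

**Theorem 2.** Under an arc placement with $b$ arcs, the rate $R_b$ is achieved for every demand vector. The transmissions are linear combinations of whole mini-subfiles over any field with at least $K$ elements. For $U=1$,

$$R_b=\frac{(q+b)(q-\gamma_p)}{K(b+\gamma_p+1)} . \tag{4}$$

The proof is in Section IV. Note that the optimal rate depends on the number of arcs, but not on how their total length is divided among them.

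**Corollary 1.** For $\gamma_a\ge1$, the optimal delivery rate of the SMR placement is

$$R_1=\frac{(q+1)(q-\gamma_p)}{K(\gamma_p+2)}.$$

If $K=4r$ with $r\ge2$, $L=2$ and $M_a=M_p=N/4$, then $R_1<1/2$, whereas the scheme of [10] has rate at least $K/16$.

*Proof:* The first claim is the case $U=b=1$ of Theorems 1 and 2.

Suppose that $\gamma_p\le\gamma_aL-2$ and $\gamma_p\le q-2$. The sum in [10, eq. (1)] is then $\sum_{j=1}^{\gamma_p+1}\binom{q-1-j}{\gamma_p+1-j}=\binom{q-1}{\gamma_p}$. The rate of [10] thus simplifies to

$$R_{\rm SMR}=\frac{(\gamma_p+1)\binom{q-2}{\gamma_p}+\binom{q-2}{\gamma_p+1}}{\binom q{\gamma_p}}. \tag{5}$$

For $q=2r$ and $\gamma_p=r$, the first term alone gives $R_{\rm SMR}\ge\frac{r^2-1}{2(2r-1)}\ge\frac r4$. On the other hand, $R_1=\frac{2r+1}{4(r+2)}<\frac12$. ∎

**Remark 1.** For several users per position, [10] suggests giving them identical private contents and repeating the delivery. That rate grows linearly in $U$. In (3), bounding $\binom{i+b}b$ by $\binom{q+b-1}b$ makes the sum telescope. For $M_p>0$ this gives $R_b\le\frac qK\cdot\frac{qU-\gamma_p}{\gamma_p+1}\le\frac{q^2N}{K^2M_p}$, a bound that does not grow with $U$ when $M_p/N$ is fixed.

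### C. Optimality Results

For the next two theorems, let $U=1$, and let $\gamma_a\ge1$ be an integer with $q\ge1$. Fill the access caches as in [10], that is, with $b=1$. Let $R^\circ$ be the optimal worst-case rate over all uncoded private placements and all delivery schemes. The private placement need not be symmetric in the users or the files.

**Theorem 3.** For every integer $\gamma_p\in[q]$,

$$\max\left\{\frac12,\ 1-\frac4{\sqrt{\gamma_p}}\right\}R_1\le R^\circ\le R_1 .$$

Thus, for this access placement, the private placement of [10] is asymptotically optimal among uncoded ones as $\gamma_p\to\infty$, uniformly in the other parameters. For small private caches it can be improved.

**Theorem 4.** Suppose that $q=2h-1$ and $K=(2s+3t)h$ for integers $h\ge2$, $s\ge0$ and $t\ge1$. For every real $\gamma_p$ with $0\le\gamma_p\le t/(s+2t)$,

$$R^\circ=\frac{q(q+1)}{2K}-\gamma_p\,\frac{(q+1)^2}{4K}. \tag{6}$$

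If moreover $\gamma_a=1$, then (6) is the optimal rate over all uncoded placements of the access and private caches.

Both theorems are proved in Section V.

**Remark 2.** When $3h\mid K$, Theorem 4 covers $0\le\gamma_p\le1/2$. For the SMR placement with memory sharing and optimal delivery, the coefficient of $\gamma_p$ in (6) is replaced by $(q+1)(q+2)/(6K)$; see Section IV-D. The ratio of the two savings is $\frac{3(q+1)}{2(q+2)}$, which exceeds 1 and tends to $3/2$ as $q$ grows.

## IV. Achievability Scheme

### A. Motivating Example

**Example 1.** Take $K=N=5$, $L=2$ and $U=M_a=M_p=1$, as in [10, Example 1]. Each file has 15 mini-subfiles, and [10] uses 10 transmissions. We use 8, working over $\mathbb F_5$.

Choose an arc $S=\{y,y+1\}$ and a user $z\notin S$. Let $u,v$ be the two remaining users, and form the MAN message

$$Y_{y,z}=W_{d_u,S,\{v\}}+W_{d_v,S,\{u\}} .$$

Users $u$ and $v$ want this message, and the users in $S$ can compute it. It is unknown interference only to $z$. With the convention $0^0=1$, the server sends

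$$X_{i,j}=\sum_{y,z}z^iy^j\,Y_{y,z},\qquad 0\le i\le3,\quad 0\le j\le1 .$$

Consider user 5, whose index is 0 in $\mathbb F_5$. The six transmissions with $i\ge1$ contain no message with $z=5$. After the user subtracts the messages with $y\in\{4,5\}$, only the six that it wants remain:

$$(y,z)=(1,3),\ (1,4),\ (2,1),\ (2,4),\ (3,1),\ (3,2).$$

The polynomial $(z^3-z)(y-3)$ equals 2 at the first of these points and vanishes at the others. So $X_{3,1}-X_{1,1}-3X_{3,0}+3X_{1,0}$ reveals $Y_{1,3}$, from which user 5 obtains $W_{d_5,\{1,2\},\{4\}}$. Lemma 2 below supplies such a polynomial for every wanted message of every user. The rate is $8/15$, which meets Theorem 1.

### B. Achievability Scheme

We first prove the interpolation lemma. Take a row of cells labelled by distinct elements of a field $\mathbb F$. Take tile types $0,\dots,\ell$, each with a fixed positive length. Different types may have the same length.

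Let $\mathbf c=(c_0,\dots,c_\ell)$ be such that $c_i$ tiles of each type $i$ together fill the row exactly. A *tiling* is an arrangement of these tiles in the row, where tiles of one type are indistinguishable.

**Definition 2.** Put $e_i=c_{i+1}+\dots+c_\ell$. Consider $\ell+1$ groups of variables, with $c_i$ variables in group $i$. Let $\mathcal P(\mathbf c)$ be the space of polynomials over $\mathbb F$ that are symmetric within each group and have degree at most $e_i$ in each variable of group $i$. For a tiling $\tau$, the value $P(\tau)$ is obtained by substituting, for each group $i$, the labels of the first cells of the tiles of type $i$.

Products of monomial symmetric polynomials form a basis of $\mathcal P(\mathbf c)$. Hence

$$\dim\mathcal P(\mathbf c)=\prod_i\binom{c_i+e_i}{c_i}=\frac{(\sum_ic_i)!}{\prod_ic_i!},$$

which is the number of tilings.

**Lemma 2.** Every $\mathbb F$-valued function on the tilings has the form $\tau\mapsto P(\tau)$ for exactly one $P\in\mathcal P(\mathbf c)$.

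The case of two types of length one is the classical interpolation of symmetric functions [12]. Similar inductions are used for symmetric polynomials defined by their zeros [13].

*Proof:* By the dimension count, it suffices to show that a polynomial $P\in\mathcal P(\mathbf c)$ vanishing at all tilings is zero. We use induction on the number of tiles. With no tiles, $P$ is a constant that vanishes at the empty tiling.

Otherwise, let $\alpha$ be the label of the first cell. Let $\Pi_i$ be the product of $z-\alpha$ over the variables $z$ of group $i$. We show, for $i=0,1,\dots,\ell+1$ in turn, that

$$P=\Pi_0\cdots\Pi_{i-1}P_i .$$

Here $P_i$ is symmetric within each group. Its degree in each variable of group $j$ is at most $e_j-1$ for $j<i$, and at most $e_j$ for $j\ge i$.

Start with $P_0=P$. If $c_i=0$, take $P_{i+1}=P_i$. Suppose that $c_i>0$, and consider the tilings that begin with a tile of type $i$. At such a tiling, no variable of an earlier group takes the value $\alpha$. So $\Pi_0\cdots\Pi_{i-1}$ is nonzero there, and $P_i$ vanishes.

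Set one variable of group $i$ in $P_i$ equal to $\alpha$, and call the result $P'$. Let $\mathbf c'$ be $\mathbf c$ with $c_i$ lowered by one. This change lowers $e_j$ by one exactly for $j<i$, so $P'\in\mathcal P(\mathbf c')$. Also, $P'$ vanishes at all tilings of the row that remains after the first tile is removed. The induction hypothesis gives $P'=0$.

Thus $z-\alpha$ divides $P_i$ for one variable $z$ of group $i$, and by symmetry for all of them. So $P_{i+1}=P_i/\Pi_i$ is a polynomial with the required properties.

Finally, let $i$ be the largest index with $c_i>0$. Then $e_i=0$, so $P$ does not involve the variables of group $i$. Yet $\Pi_i$ divides $P$. Hence $P=0$. ∎

*Delivery Phase:* Label the positions by distinct elements $\alpha_1,\dots,\alpha_K\in\mathbb F$, and regard mini-subfiles as vectors over $\mathbb F$. For binary files, one may take $|\mathbb F|=2^{\lceil\log_2K\rceil}$.

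The server first forms, but does not send, the MAN messages of each subfile:

$$Y_{S,G}=\sum_{u\in G}W_{d_u,S,G\setminus\{u\}},\qquad G\subseteq\mathcal U_S,\quad |G|=\gamma_p+1. \tag{7}$$

The *support* of $G$ is the set of positions of its users. The number of $(\gamma_p+1)$-sets with a given support $\Sigma$ depends only on $k=|\Sigma|$. Call it $m_k$, and list these sets as $G(\Sigma,1),\dots,G(\Sigma,m_k)$. For $U=1$, we have $m_{\gamma_p+1}=1$ and all other $m_k$ are zero.

Fix $k\in[q]$. A *$k$-configuration* is a pair $(S,\Sigma)$, where $S$ is a layout and $\Sigma$ is a set of $k$ of its uncovered positions. We call the positions in $\Sigma$ *served*, and the other $q-k$ uncovered positions *idle*.

We use the following tile types. Type 0 is an idle position, type $i\in[\gamma_a]$ is an arc of length $iL$, and the last type is a served position. Put

$$\mathcal P_k=\mathcal P(q-k,\ a_1,\dots,a_{\gamma_a},\ k-1).$$

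These polynomials do not involve the last group. They have degree at most $b+k-1$ in each of the variables $z_1,\dots,z_{q-k}$ of group 0. Let $\mathcal P_k^+$ be the larger space in which this one degree bound is raised to $b+k$.

For $P\in\mathcal P_k^+$, define $P(S,\Sigma)$ by substituting the labels of the idle positions for group 0. For each group $i\in[\gamma_a]$, substitute the labels of the first positions of the arcs of length $iL$.

For every $k\in[q]$, every $\nu\in[m_k]$, and every $P$ in the monomial symmetric basis of $\mathcal P_k^+$, the server transmits

$$X_{k,\nu}(P)=\sum_{(S,\Sigma)}P(S,\Sigma)\,Y_{S,G(\Sigma,\nu)}, \tag{8}$$

where the sum runs over all $k$-configurations.

*Decodability:* Consider a user $u$ at position $x$. By linearity, it can compute $X_{k,\nu}(P)$ for every $P\in\mathcal P_k^+$. In particular, it can take

$$P=Q\cdot\prod_{j=1}^{q-k}(z_j-\alpha_x),\qquad Q\in\mathcal P_k .$$

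The terms of (8) fall into three classes.

1. *Position $x$ is covered by $S$.* The user knows $W_{n,S}$ for all $n$, so it subtracts the term.
2. *Position $x$ is idle.* The product vanishes, so the term is absent.
3. *Position $x$ is served.* The product is nonzero, because the labels are distinct.

Cut the ring at $x$ and delete that position. The configurations of the third class correspond bijectively to the tilings of the row $x+1,\dots,x+K-1$ with tile counts $(q-k,a_1,\dots,a_{\gamma_a},k-1)$. Under this bijection, $Q(S,\Sigma)$ is the value of $Q$ at the tiling.

By Lemma 2, the user can choose $Q$ to be 1 at any one of these configurations and 0 at the others. It therefore recovers every $Y_{S,G}$ whose support contains $x$.

Now suppose that $u$ lacks $W_{d_u,S,T}$. Then $u\in\mathcal U_S\setminus T$, and the user has recovered $Y_{S,T\cup\{u\}}$. All other summands of this message in (7) lie in its private cache. So it obtains $W_{d_u,S,T}$.

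### C. Rate of the Proposed Scheme

Counting basis polynomials gives

$$\dim\mathcal P_k^+=\binom{q+b}{b+k}\frac{(b+k-1)!}{(k-1)!\prod_ia_i!}=\kappa\binom{b+k-1}{b}\binom{q+b}{b+k}. \tag{9}$$

Since $\binom{i+b}b\binom i{k-1}=\binom{b+k-1}b\binom{i+b}{b+k-1}$, summing over $i$ shows that

$$\dim\mathcal P_k^+=\kappa\sum_{i=0}^{q-1}\binom{i+b}b\binom i{k-1}.$$

Classifying sets of users by their support gives $\binom{iU}{\gamma_p+1}=\sum_{k=1}^qm_k\binom ik$ for $0\le i\le q$. Therefore, for $0\le i<q$,

$$\sum_{k=1}^qm_k\binom i{k-1}=\binom{(i+1)U}{\gamma_p+1}-\binom{iU}{\gamma_p+1}.$$

The total number of transmissions is thus

$$\sum_{k=1}^qm_k\dim\mathcal P_k^+=\kappa\sum_{i=0}^{q-1}\binom{i+b}b\left[\binom{(i+1)U}{\gamma_p+1}-\binom{iU}{\gamma_p+1}\right]=FR_b .$$

Each transmission has the size of one mini-subfile, so the rate is $R_b$. For $U=1$, only $k=\gamma_p+1$ occurs, and dividing (9) by (2) gives (4). This proves Theorem 2. ∎

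### D. Memory Sharing

Non-integer $\gamma_a$ and $\gamma_p$ are handled in [10] by splitting every file into portions and placing each portion separately. Suppose that each portion receives an arc placement. Separate deliveries then achieve the weighted average of the rates (3).

Coding across portions cannot do better. The function $\mu$ of the combined placement is the same weighted average of the functions $\mu$ of the portions. The proof of Theorem 1 uses one order of the users for all arc placements, so Lemma 1 returns exactly the average of the rates.

## V. Optimality over Private Placements

In this section $U=1$, and $\mathbb E$ denotes an average over the bits of the library. For a bit, let $\Phi$ be the number of pairs $(x,r)\in[K]^2$ such that users $x,\dots,x+r-1$ all lack it. As in [11], averaging Lemma 1 over the $K$ clockwise orders gives

$$KR\ge\mathbb E\,\Phi. \tag{10}$$

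Let $j$ be the number of private caches that store the bit, so that $\mathbb Ej\le\gamma_p$. Suppose that the access caches give the bit to exactly one arc of $K-q$ users. For $r\le q$, there are $q+1-r$ windows of length $r$ that avoid this arc, and each private copy meets at most $r$ of them. Hence

$$\Phi\ge\sum_{r\ge1}\bigl(q+1-(j+1)r\bigr)^+\ge\frac{(q+1)^2}{2(j+1)}-\frac{q+1}2 . \tag{11}$$

The second step uses the identity $2d\sum_{r\ge1}(A-dr)^+=A(A-d)+v(d-v)$, where $v$ is the remainder of $A$ modulo $d$.

### A. Large Private Caches

*Proof of Theorem 3:* The upper bound is Theorem 2. Write $\gamma=\gamma_p$ and $g=q-\gamma$. The case $g=0$ is trivial, so let $g\ge1$.

The right side of (11) is convex and decreasing in $j$. By (10) and Jensen's inequality,

$$KR^\circ\ge\frac{(q+1)g}{2(\gamma+1)}\ge\frac{KR_1}2 .$$

For the other bound we may assume $\gamma>16$. Since $KR_1\le qg/\gamma$, it suffices to prove

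$$KR^\circ\ge\Bigl(1-\frac4{\sqrt\gamma}\Bigr)\frac{qg}{\gamma}. \tag{12}$$

Fix a window $J$ of $w\le q$ consecutive users, and apply Lemma 1 to a uniformly random order of $J$. Suppose that $y$ users of $J$ lack a given bit. Each of them precedes all the other $w-y$ users with probability $1/(w-y+1)$. Therefore

$$R\ge\mathbb E\,\varphi(y),\qquad \varphi(y)=\frac y{w+1-y}.$$

The function $\varphi$ is nonnegative, increasing and convex on $[0,w]$.

*Case $g\ge\gamma$.* Put $\epsilon=\gamma^{-1/2}$, $w=\lceil\epsilon g\rceil$ and $\rho=q-w+1$. Exactly $\rho$ of the $K$ subfiles of each file have an arc that avoids $J$. A private cache holds at most a fraction $\gamma/K$ of the library. So the mean of $y$ over these subfiles is at least $w(\rho-\gamma)/\rho$. Jensen's inequality gives

$$KR^\circ\ge\rho\,\varphi\!\left(\frac{w(\rho-\gamma)}\rho\right)=\frac{\rho(\rho-\gamma)}{\gamma+\rho/w}.$$

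Here $\rho\ge(1-\epsilon)q$, $\rho-\gamma\ge(1-\epsilon)g$, and $\rho/w\le q/(\epsilon g)\le2/\epsilon=2\epsilon\gamma$. The right side is thus at least $\frac{(1-\epsilon)^2}{1+2\epsilon}\cdot\frac{qg}\gamma$, which implies (12).

*Case $g<\gamma$.* Put $w=\lceil\sqrt q\rceil$. Let $\sigma$ be the number of subfiles of a file whose arc does not contain all of $J$, so that $q\le\sigma\le q+w-1$. All bits with $y>0$ lie in these subfiles. Each user lacks at least a fraction $g/K$ of the library, so the mean of $y$ over them is at least $wg/\sigma$. Also $1-g/\sigma\le(\gamma+w-1)/q$. Hence

$$KR^\circ\ge\sigma\,\varphi\!\left(\frac{wg}\sigma\right)=\frac g{1/w+1-g/\sigma}\ge\frac{qg}{\gamma+w-1+q/w}\ge\frac{qg}{\gamma+2\sqrt q}.$$

Since $q<2\gamma$, this implies (12). ∎

### B. Small Private Caches

*Proof of Theorem 4:* In terms of $h$, (6) reads $KR^\circ=2h^2-h-\gamma_ph^2$.

*Lower bound.* For every integer $j\ge0$, we have $2/(j+1)\ge2-j$. So (11) gives

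$$\Phi\ge2h^2-h-jh^2, \tag{13}$$

and (10) gives the lower bound on $R^\circ$.

Now let $\gamma_a=1$, so that $L=K-q$, and allow any uncoded access placement. Consider a bit stored in $i$ access caches and $j$ private caches. We claim that

$$\Phi\ge(2-i)(2h^2-h)-jh^2 . \tag{14}$$

For $i\ge2$ the right side is not positive, and for $i=1$ the claim is (13). Let $i=0$, and recall that $K\ge3h$. If $j\le1$, then $\Phi\ge\sum_{r=1}^K(K-r)\ge\binom{3h}2\ge4h^2-2h$. If $j\ge2$, then

$$\Phi+jh^2\ge\sum_{r=1}^h(3h-jr)+jh^2=3h^2+j\binom h2\ge4h^2-h .$$

This proves (14). Averaging it, with $\mathbb Ei\le1$ and $\mathbb Ej\le\gamma_p$, gives the same lower bound for every uncoded placement.

*Placement.* At $\gamma_p=0$, Theorem 2 achieves (6). By memory sharing, it remains to treat $\gamma_p=t/(s+2t)$.

Index each subfile by the centre $c$ of its uncovered arc $\{c-h+1,\dots,c+h-1\}$. Split it into $s+2t$ equal packets, of which $s+t$ are *plain* and $t$ are *marked*. Store the marked packets in the private cache of user $c$ alone. This meets the private memory constraint.

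User $u$ then needs the plain packets whose offset $c-u$ lies in $\{0,\pm1,\dots,\pm(h-1)\}$. It also needs the marked packets with the nonzero offsets in this set.

*Delivery.* For each $y\in[h-1]$ and $p\in[K]$, cut the ring, starting at $p$, into $s$ short segments of length $2h$ followed by $t$ long segments of length $3h$. Send one XOR, to which every segment contributes the packets in the table below. Here $x$ is the first position of the segment, and each packet is taken from the file requested by the user served.

| Segment | User served | Packet | Centre | Offset |
|---|---|---|---|---|
| short | $x$ | plain | $x+y-h$ | $y-h$ |
| short | $x+y$ | plain | $x+h$ | $h-y$ |
| long | $x$ | plain | $x+y-h$ | $y-h$ |
| long | $x+y$ | marked | $x$ | $-y$ |
| long | $x+h$ | marked | $x+h+y$ | $y$ |
| long | $x+h+y$ | plain | $x+2h$ | $h-y$ |

For either kind of preceding segment, the last served user before $x$ is $x+y-2h$. For each plain packet with centre $c$, the nearest served users on the two sides of its recipient are therefore $c-h$ and $c+h$. So the recipient is the only served user who lacks it.

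For each marked packet, the uncovered arc contains just two served users. One is the recipient, and the other is the centre, who holds the packet privately. Hence every served user decodes its packet.

For fixed $y$, as $p$ runs around the ring, each user is served $s+t$ times with each plain offset $\pm(h-y)$. It is served $t$ times with each marked offset $\pm y$. We use a different packet each time. As $y$ runs over $[h-1]$, this delivers all needed packets of nonzero offset.

The users in one residue class modulo $h$ know each other's plain packets of offset zero. These packets therefore take $h(s+t)$ further XORs. A file has $K(s+2t)$ packets, so

$$KR=\frac{K(h-1)+h(s+t)}{s+2t}=2h^2-h-\frac t{s+2t}\,h^2 . \qquad ∎$$

## VI. Numerical Comparison

In the two examples of [10], the optimal numbers of transmissions are 8 and 40, compared with the 10 and 56 used there. Table I uses the parameters of [10, Fig. 2]. Its first two rows have identical cache contents. The first row is given by (5), except for its last entry, which is from [10, Lemma 1].

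**Table I.** Rates for $K=N=30$, $L=3$, $U=1$ and $M_a=6$.

| $M_p$ | 1 | 3 | 5 | 7 | 9 | 11 |
|---|---|---|---|---|---|---|
| Scheme of [10] | 5.417 | 3.136 | 2.174 | 1.269 | 0.459 | 0.033 |
| Optimal delivery, $b=1$ | 1.589 | 0.780 | 0.433 | 0.241 | 0.118 | 0.033 |
| Optimal delivery, $b=6$ | 0.825 | 0.540 | 0.350 | 0.214 | 0.113 | 0.033 |

By Theorem 1, no delivery for the SMR placement can close the gap between the last two rows.

Another benchmark is memory sharing among the scheme of [11], the MAN scheme, and the MDS placement of [4], which has rate zero at $M_a=N/L$. At $M_p=1$ in Table I, the best such mixture has rate $0.844$, so our gain over it is small there.

The gain is larger for $K=N=30$, $L=21$, $M_a=1$ and $M_p=1/2$. Here the scheme of [10] has rate $5.944$, and the best such mixture has rate $1.339$. The SMR placement with optimal delivery has rate $1.194$. Theorem 4, with $h=5$, $s=0$ and $t=2$, gives $13/12\approx1.083$, which no uncoded placement improves.

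## VII. Conclusions and Directions for Future Works

We determined the optimal delivery rate of the SMR placement and of all arc placements, when there are at least as many files as users. The optimal code compresses the MAN messages of the subfiles by polynomial evaluation. For the consecutive access placement, the private placement of [10] is asymptotically optimal among uncoded ones as $\gamma_p$ grows. In the range of Theorem 4, storing private copies at the centres of the uncovered arcs is exactly optimal among uncoded private placements. The following questions remain open.

1. Can the divisibility condition in Theorem 4 be weakened, and what is $R^\circ$ for intermediate $\gamma_p$?
2. What is the optimal delivery rate of an arc placement when there are far fewer files than users?
3. What is the optimal delivery rate when the positions hold different numbers of users?

## References

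[1] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, vol. 60, no. 5, 2014.

[2] K. Wan, D. Tuninetti and P. Piantanida, "On the optimality of uncoded cache placement," arXiv:1511.02256, 2015.

[3] Q. Yu, M. A. Maddah-Ali and A. S. Avestimehr, "The exact rate-memory tradeoff for caching with uncoded prefetching," *IEEE Trans. Inf. Theory*, vol. 64, no. 2, 2018.

[4] J. Hachem, N. Karamchandani and S. N. Diggavi, "Coded caching for multi-level popularity and access," *IEEE Trans. Inf. Theory*, vol. 63, no. 5, 2017.

[5] K. S. Reddy and N. Karamchandani, "Rate-memory trade-off for multi-access coded caching with uncoded placement," *IEEE Trans. Commun.*, vol. 68, no. 6, 2020.

[6] M. Cheng, K. Wan, D. Liang, M. Zhang and G. Caire, "A novel transformation approach of shared-link coded caching schemes for multiaccess networks," *IEEE Trans. Commun.*, vol. 69, no. 11, 2021.

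[7] J. Wang, M. Cheng and Y. Wu, "Multi-access coded caching with optimal rate and linear subpacketization under PDA and consecutive cyclic placement," arXiv:2209.02987, 2022.

[8] E. Peter, K. K. K. Namboodiri and B. S. Rajan, "Coded caching with shared caches and private caches," arXiv:2209.00299, 2022.

[9] D. P. Singh, A. A. Mahesh and B. S. Rajan, "Combinatorial multi-access coded caching with private caches," arXiv:2407.00677, 2024.

[10] D. P. Singh, A. A. Mahesh and B. S. Rajan, "Cyclic wrap-around multi-access coded caching with private caches," arXiv:2408.13165, 2024.

[11] K. Wan, H. Wei, M. Cheng and G. Caire, "The exact optimal delivery scheme for the cyclically $L$-separated placement in multi-access coded caching," arXiv:2611.21006, 2026.

[12] W. Y. C. Chen and J. D. Louck, "Interpolation for symmetric functions," *Adv. Math.*, vol. 117, 1996.

[13] F. Knop and S. Sahi, "Difference equations and symmetric polynomials defined by their zeros," *Int. Math. Res. Notices*, no. 10, 1996.
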